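# A Central Limit Theorem for Scaling Integral Kernels of Volterra Type

Claude

*Autonomous unpublished manuscript*

Suppose that the columns and rows of a nonnegative kernel $k$ are alternately rescaled so as to integrate to the same probability density $\alpha$. If $k$ is of Volterra type, the corresponding *DAD* problem has no solution and the scaling factors diverge. We determine how they diverge. In the basic case, $k(s,t)$ equals $h(s,t)|s-t|^{\gamma-d}$ when $s-t$ lies in a pointed convex cone with interior, and vanishes otherwise. Here $s$ and $t$ range over a bounded Lipschitz domain in $\mathbb R^d$ and $\gamma\ge d$. The function $h\ge0$ is continuous and positive on the diagonal, up to the boundary, and $\alpha$ is Lipschitz and bounded away from zero. We prove that the logarithm of the $n$th scaling factor, divided by $\sqrt{2n}$, converges in $L^2$. Whatever the domain, the cone, $h$, and $\alpha$, the limit has the normal distribution with mean zero and variance $\gamma$ under $\alpha$. The $L^1$ error in the row integrals is asymptotic to $\sqrt{\gamma/(\pi n)}$, and the scaled kernels have a limiting shape at distance $n^{-1/2}$ from the diagonal. For $N\times N$ triangular matrices sampled from a positive continuous function, the normal law holds when $1\ll n\ll N^2$ and fails when $n\gg N^2$.

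## 1. Introduction

Suppose that $A$ is a nonnegative square matrix with positive main diagonal, and that its columns and rows are alternately normalized to sum to one. Sinkhorn and Knopp [17] proved that the resulting matrices converge. If $D_1AD_2$ is doubly stochastic for some positive diagonal matrices $D_1$ and $D_2$, the convergence is geometric [18]. Otherwise, as happens for a triangular matrix which is not diagonal, the error after $n$ steps has exact order $1/n$. The lower bound is due to Qu *et al.* [16] and the upper bound to Wang [20, 21]. Finer asymptotics for certain block matrices are given in [8]. Baradat and Ventre [4] treat matrices which cannot be scaled even approximately.

Now let $(S,\mu)$ be a measure space, let $k\ge0$ be a bounded kernel on $S\times S$, and let $\alpha>0$ be a probability density. Write $a=\alpha\mu$. The *DAD* problem $(k,\alpha,\alpha)$ asks for positive integrable $f$ and $g$ such that both marginals of $f(s)k(s,t)g(t)$ equal $\alpha$. Extending work of Menon and Schneider [13], Nussbaum [14] isolated a *compatibility condition* which is necessary for a solution and, under additional hypotheses, sufficient. It requires that $a(A)+a(B)\le1$ whenever $k=0$ a.e. on $A\times B$. The inequality must be strict unless $k$ also vanishes a.e. on the product of the complements.

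With $f=\alpha/x$ and $g=\alpha/y$, alternate rescaling takes the form

$$y_n(t)=\int\frac{k(s,t)}{x_n(s)}\,a(ds),\qquad x_{n+1}(s)=\int\frac{k(s,t)}{y_n(t)}\,a(dt).\tag{1.1}$$

We always take $\log x_0$ bounded. The kernel scaled by $x_n$ and $y_n$ has column integrals $\alpha$ and row integrals $r_n\alpha$, where $r_n=x_{n+1}/x_n$.

If $S=[0,1]$, $\mu$ is Lebesgue measure, and $k=h$ is continuous, nonnegative, and positive on the diagonal, then the normalized iterates converge geometrically to a solution; see [6] and [14, Section 4]. Suppose that we erase half of this kernel, so that $k(s,t)=0$ for $s\le t$. All the weak inequalities in the compatibility condition survive, but a continuum of them become equalities, and there is no solution. What does the iteration do?

It produces the normal distribution. If $\Phi$ denotes the standard normal distribution function, we shall prove that

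$$\frac{\log x_n(s)}{\sqrt{2n}}\to\Phi^{-1}\Big(\int_0^s\alpha\Big)\ \text{ in }L^2(a),\qquad \int|r_n-1|\,da\sim\frac1{\sqrt{\pi n}}.\tag{1.2}$$

The phenomenon is not confined to one dimension. Let $S\subset\mathbb R^d$ be a bounded Lipschitz domain, let $\Gamma$ be a nonempty open convex cone whose closure contains no line, and let

$$k(s,t)=h(s,t)\,|s-t|^{\gamma-d}\,\mathbf 1_\Gamma(s-t).\tag{1.3}$$

Here $\gamma\ge d$, and $h\ge0$ is continuous on $\bar S\times\bar S$ and positive on its diagonal. If $\alpha$ is Lipschitz and bounded away from zero, then $(2n)^{-1/2}\log x_n$ converges to a function $W$ which is characterized by a variational problem. The function $W$ depends on the geometry, but its distribution under $a$ is always normal with mean zero and variance $\gamma$. Moreover,

$$\int|r_n-1|\,da\sim\sqrt{\frac{\gamma}{\pi n}},\qquad \int r_n\log r_n\,da\sim\frac{\gamma}{4n}.\tag{1.4}$$

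Thus, when $k$ is the indicator function of the order defined by $\Gamma$, the error of the iteration determines the dimension $d$. Theorem 4.1 is more general and allows the cone to vary from point to point.

We know of no earlier result which identifies the rate or the profile for such kernels. The constants in the $O(1/n)$ bounds depend on the matrix, and (1.4) shows that this rate does not persist for kernels. Léger's estimate [12] for general spaces requires a coupling of finite entropy relative to the kernel, and here there is none. Berman [5] and Deb *et al.* [9] obtain parabolic limits of the iteration when an external parameter concentrates the kernel. In our problem the kernel is fixed, and the iteration itself creates the small scale.

We outline the argument. The iteration is nearly a gradient descent for a convex functional $J$ which is unbounded below. In Section 2 we show that the discrepancy is negligible, although $r_n$ need not be uniformly close to one. In Section 3 we show that $J(Rw)+\gamma\log R$ has a variational limit $\mathcal E(w)$ as $R\to\infty$. By homogeneity, the minimizer of $\mathcal E(w)+\frac12\|w\|_2^2$ satisfies Stein's identity [19] for the normal law. Section 4 combines these facts by means of a discrete form of the evolution variational inequality for gradient flows [3]. The idea of comparing a divergent descent with penalized minimizers occurs, in finite dimensions, in [11] and [20]. Section 5 treats large matrices. It complements [14, Remark 5.14], where the limiting kernel is assumed to be scalable.

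## 2. Estimates when $k$ Is Not Small on Any Square

In this section $(S,a)$ is any probability space. Norms $\|\cdot\|_p$ and the pairing $\langle\cdot,\cdot\rangle$ always refer to $a$. We write $a(u>\lambda)$ for the measure of $\{u>\lambda\}$, and $T_b\xi=\max(-b,\min(\xi,b))$.

**Hypothesis 2.1.** *The kernel $k$ is measurable. There are constants $C_0,c_0>0$ and $M\ge1$ such that $0\le k\le C_0$, $|\log x_0|\le C_0$, and*

$$\iint_{E\times E}k\,da\,da\ge c_0\,a(E)^M\quad\text{for every measurable }E\subset S.$$

The constants denoted by $C$ in this section depend only on $C_0$, $c_0$, and $M$. Applying the hypothesis to the set on the left below, we obtain

$$a\Big(\Big\{t:\int k(s,t)\,a(ds)\le\eta\Big\}\Big)\le C\eta^{1/M}.\tag{2.2}$$

The same estimate holds for the row integrals. Put $u_n=\log x_n$, $v_n=-\log y_n$, and $r_n'=y_{n+1}/y_n$, and define

$$P_n=k(s,t)e^{v_n(t)-u_n(s)}\,a(ds)a(dt),\qquad P_n'=k(s,t)e^{v_n(t)-u_{n+1}(s)}\,a(ds)a(dt).$$

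By induction, all iterates are positive and finite a.e., and $P_n$ and $P'_n$ are probability measures. The marginals of $P_n$ are $r_na$ and $a$, and those of $P_n'$ are $a$ and $r_n'a$. We set

$$\phi_n=r_n-1-\log r_n\ge0,\qquad H_n=\int\phi_n\,da=-\int\log r_n\,da,\qquad H_n'=-\int\log r_n'\,da.$$

The monotonicity in our first lemma is known; see [12, 15].

**Lemma 2.3.** *Assume Hypothesis 2.1. The sequences $H_n$ and $H_n'$ are nonincreasing, and for $n\ge1$*

$$H_n'\le\int r_n\log r_n\,da\le H_{n-1}'.\tag{2.4}$$

*If $\theta=1/(2M)$ and $1\le p<\infty$, then*

$$\|r_n\|_{1+\theta}+\|\log r_n\|_p\le C_p,\qquad \|u_n\|_p+\|v_n\|_p\le C_p(n+1).\tag{2.5}$$

*Proof.* Under $P_n$, the conditional expectation of $1/r_n(s)$ given $t$ is $r_n'(t)$. Under $P_n'$, that of $1/r_n'(t)$ given $s$ is $r_{n+1}(s)$. If $\psi\ge0$ is convex on $(0,\infty)$, so is $\psi^\circ(r)=r\psi(1/r)$, and Jensen's inequality gives

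$$\int\psi(r_{n+1})\,da\le\int\psi^\circ(r_n')\,da\le\int\psi(r_n)\,da.$$

The choices $\psi=r-1-\log r$ and $\psi=r\log r-r+1$ prove the monotonicity and (2.4).

Next take $\psi=\psi^\circ=r^{1+\theta}+r^{-\theta}$. By (2.2), $\int y_0^{-\theta}da\le C$. Since $y_0\le C$, the row version of (2.2) gives $\int x_1^{-\theta}da\le C$. Also

$$\int x_1^{1+\theta}\,da\le\iint\Big(\frac{k(s,t)}{y_0(t)}\Big)^{1+\theta}a(ds)a(dt)\le C\int y_0^{-\theta}\,da.$$

Hence $\int\psi(r_0)\,da\le C$, and the same bound holds for all $r_n$ and $r_n'$. Since $u_{n+1}-u_n=\log r_n$ and $v_n-v_{n+1}=\log r_n'$, we obtain (2.5). ∎

**Definition 2.6.** For measurable $u:S\to\mathbb R$, let

$$J(u)=\int\log\Big(\int k(s,t)e^{u(t)-u(s)}\,a(ds)\Big)a(dt),$$

provided that the negative part of the logarithm is integrable. For bounded $u$, let $P^u$ be the measure $P_0$ obtained from the starting point $e^u$.

We have $J(u_n)=\int(u_n-v_n)\,da$, so

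$$J(u_n)-J(u_{n+1})=H_n+H_n'.\tag{2.7}$$

Let KL denote relative entropy. For bounded $u$, integration of $\log(dP_n/dP^u)$ against $P_n$ gives

$$\langle u_n-u,\,r_n-1\rangle=J(u)-J(u_n)-\mathrm{KL}(P_n\,|\,P^u).\tag{2.8}$$

All terms are finite by (2.2) and (2.5). Thus a gradient step for $J$ would add $r_n-1$ to $u_n$, while the iteration adds $r_n-1-\phi_n$. To control the effect of $\phi_n$ we need a tail estimate.

**Lemma 2.9.** *Assume Hypothesis 2.1. For $n\ge1$,*

$$a\big(|u_n|>3n^{4/5}\big)\le Cn\exp(-n^{1/5}/M).$$

*Proof.* Let $\lambda\in\mathbb R$ and $L\ge0$. If $E=\{v_j>\lambda\}\cap\{u_j\le\lambda-L\}$, then $1\ge P_j(E\times E)\ge c_0e^La(E)^M$. Therefore

$$a(v_j>\lambda)\le a(u_j>\lambda-L)+Ce^{-L/M}.\tag{2.10}$$

On $\{u_j>\lambda\}\times\{v_j\le\lambda-L\}$ the density of $P_j$ is at most $C_0e^{-L}$. Consequently

$$\int_{\{u_j>\lambda\}}r_j\,da\le a(v_j>\lambda-L)+C_0e^{-L}\le a(u_j>\lambda-2L)+Ce^{-L/M}.\tag{2.11}$$

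Fix $n$ and take

$$L=n^{1/5},\qquad\varepsilon=n^{-3/5},\qquad\Psi(\xi)=\log\big(1+e^{\varepsilon(\xi-n^{4/5})}\big).$$

The function $x\mapsto\Psi(\log x)$ is concave, so $\Psi(u_{j+1})-\Psi(u_j)\le\Psi'(u_j)(r_j-1)$. Since $\Psi'$ increases from $0$ to $\varepsilon$, we may integrate (2.11) against $\Psi''(\lambda)\,d\lambda$ to get

$$\int\Psi'(u_j)r_j\,da\le\int\Psi'(u_j+2L)\,da+Ce^{-L/M}.$$

Now $\Psi'(\xi+2L)\le e^{2\varepsilon L}\Psi'(\xi)$ and $\Psi'\le\varepsilon\Psi$, while $\varepsilon L\le1$ and $\varepsilon^2L=1/n$. The numbers $m_j=\int\Psi(u_j)\,da$ therefore satisfy

$$m_{j+1}\le(1+C/n)m_j+Ce^{-L/M}.$$

Because $u_0$ is bounded above, $m_0\le Ce^{-L}$. It follows that

$$a(u_n>n^{4/5})\le m_n/\log2\le Cne^{-L/M}.$$

The function $-v_0$ is also bounded above. The same argument, applied to $P_j'$ with $s$ and $t$ interchanged, gives $a(v_n<-n^{4/5})\le Cne^{-L/M}$. Taking complements in (2.10), with $j=n$ and $\lambda=-2n^{4/5}$, we obtain the required bound for $a(u_n<-3n^{4/5})$. ∎

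**Proposition 2.12.** *Assume Hypothesis 2.1. For $n\ge2$ we have $nH_n\le\sum_{j<n}H_j\le C\log n$. Moreover,*

$$\int\phi_n\big(|u_n|+\sqrt n\,\big)\,da+\|\log r_n\|_2^2\to0,$$

*at a rate which depends only on $C_0$, $c_0$, and $M$.*

*Proof.* Integrate (2.10), with $j=n$, over $-b\le\lambda\le b$. Since $|\xi-T_b\xi|\le\xi^2/b$, the result is

$$\int v_n\,da\le\int u_n\,da+L+Cbe^{-L/M}+b^{-1}\big(\|v_n\|_2^2+\|u_n+L\|_2^2\big).$$

With $b=n^2$ and $L=2M\log n$, this and (2.5) give $J(u_n)\ge-C\log n$. As $J(u_0)\le C$, the first assertion follows from (2.7) and monotonicity.

Choose $p$ with $1/(1+\theta)+2/p=1$. By Hölder's inequality,

$$\int\phi_n|u_n|\,da\le3n^{4/5}H_n+\|\phi_n\|_{1+\theta}\,\|u_n\|_p\;a\big(|u_n|>3n^{4/5}\big)^{1/p}.$$

This tends to zero by (2.5) and Lemma 2.9, and so does $\sqrt nH_n$. Finally, Pinsker's inequality gives $\|\log r_n\|_1\le\sqrt{2H_n}+H_n$, and $\|\log r_n\|_2^2\le\|\log r_n\|_1^{1/2}\|\log r_n\|_3^{3/2}$. ∎

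## 3. A Variational Problem with a Normally Distributed Minimizer

We now describe the kernels to which the limit theorem applies. We extend $k$ by zero outside $S\times S$.

**Hypothesis 3.1.** *The set $S\subset\mathbb R^d$ is bounded and open, and $\log\delta$ is integrable on $S$, where $\delta(t)=\operatorname{dist}(t,\mathbb R^d\setminus S)$. The probability measure $a$ has a Lipschitz density $\alpha$ with $\inf_S\alpha>0$. The kernel $k\ge0$ is Borel measurable, and there are constants $\gamma\ge d$ and $c_1,C_1>0$ for which the following hold.*

(1) *There is a Lipschitz function $\tau$ on $S$ such that $\tau(s)-\tau(t)\ge|s-t|$ whenever $k(s,t)>0$.*

(2) *We have $k(s,t)\le C_1|s-t|^{\gamma-d}$. There is a nonempty open cone $\Gamma\subset\mathbb R^d\setminus\{0\}$ such that $k(s,t)\ge c_1|s-t|^{\gamma-d}$ whenever $s,t\in S$, $s-t\in\Gamma$, and $|s-t|<c_1$.*

(3) *As $R\to\infty$, the functions $\kappa_R(t,z)=R^{\gamma-d}k(t+z/R,t)$ converge a.e. on $S\times\mathbb R^d$ to a function $\kappa$ which is positively homogeneous of degree $\gamma-d$ in $z$. The set $O=\{\kappa>0\}$ is open, $\kappa$ is continuous on $O$, and the convergence is locally uniform on $O$.*

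Constants may now depend on all these data.

*Remark 3.2.* The kernels (1.3) satisfy the hypothesis, with $\tau$ linear and $O=S\times\Gamma$. Condition (1) rules out a solution of the *DAD* problem. Indeed, if a measure carried by $\{k>0\}$ has both marginals equal to $a$, then it integrates $\tau(s)-\tau(t)$ to zero, so it is carried by the diagonal.

**Lemma 3.3.** *Hypothesis 3.1 implies Hypothesis 2.1, with $M=\gamma+1$, whenever $\log x_0$ is bounded.*

*Proof.* Clearly $k$ is bounded. After discarding all but a fixed proportion of $E$, we may assume that its diameter is less than $c_1$. Use polar coordinates for $s-t$, and fix a direction in $\Gamma$. Suppose that a line in this direction meets $E$ in a set of length $\ell$. The pairs of points of this set for which $s$ exceeds $t$ by at least $\ell/4$ have planar measure at least $\ell^2/4$. Including the polar Jacobian, the line contributes at least a constant times $\ell^{\gamma+1}$. Integrate over the parallel lines, using Jensen's inequality, and then over the directions. ∎

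For $R\ge1$ write $\Delta_Rw(t,z)=R\big(w(t+z/R)-w(t)\big)$ and $J_R(w)=J(Rw)+\gamma\log R$. A change of variables gives

$$J_R(w)=\int g_R\,da,\qquad g_R(t)=\log\int\alpha(t+z/R)\,\kappa_R(t,z)\,e^{-\Delta_Rw(t,z)}\,dz.\tag{3.4}$$

**Definition 3.5.** Let $\mathcal M$ be the convex cone of those $w\in L^2(a)$ for which $w(s)\ge w(t)$ at almost every $(s,t)$ with $k(s,t)>0$. A *test function* is a function $w+\eta\tau$ with $w\in\mathcal M$ bounded and $\eta>0$.

Let $w\in\mathcal M$. By condition (2), the distribution $z\cdot Dw$ is a nonnegative measure for each $z\in\Gamma$. Since $\Gamma$ contains a basis, $w$ is locally of bounded variation. Write $Dw=\nabla w\,dt+D^sw$, with $D^sw$ singular. The Calderón–Zygmund theorem [2, Theorem 3.83] states that, for almost every $t$,

$$\Delta_Rw(t,z)\to z\cdot\nabla w(t)\quad\text{in }L^1_{\rm loc}(dz).\tag{3.6}$$

Testing $z\cdot Dw$ against $(\delta-\eta)^+$ and letting $\eta\to0$, we also see that $\delta|\nabla w|$ is integrable. Hence $\log(1+|\nabla w|)$ is integrable.

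Define

$$\Lambda(t,p)=\log\Big(\alpha(t)\int\kappa(t,z)e^{-p\cdot z}\,dz\Big).$$

This function is convex in $p$. For almost every $t$, and all $p$ and $\lambda>0$,

$$\Lambda(t,\lambda p)=\Lambda(t,p)-\gamma\log\lambda,\qquad\Lambda(t,p)\ge-\gamma\log(1+|p|)-C.\tag{3.7}$$

The inequality comes from integrating over those $z\in\Gamma$ with $|z|<1/(1+|p|)$. We can therefore define a convex functional on $\mathcal M$ by

$$\mathcal E(w)=\int\Lambda(t,\nabla w(t))\,a(dt)\in(-\infty,\infty].\tag{3.8}$$

If $\mathcal E(w)<\infty$, let $Q^w$ be the following probability measure on $S\times\mathbb R^d$. The point $t$ has law $a$ and, given $t$, the vector $z$ has density proportional to $\kappa(t,z)e^{-z\cdot\nabla w(t)}$.

**Lemma 3.9.** *Assume Hypothesis 3.1.*

(a) *If $\omega$ is a test function, then $\limsup_{R\to\infty}J_R(\omega)\le\mathcal E(\omega)<\infty$. The law of $(t,R(s-t))$ under $P^{R\omega}$ converges to $Q^\omega$ in total variation.*

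(b) *Let $w\in\mathcal M$ with $\mathcal E(w)<\infty$, and put $\omega_j=T_jw+\tau/j$. Then $\omega_j\to w$ in $L^2$, $\limsup\mathcal E(\omega_j)\le\mathcal E(w)$, and $Q^{\omega_j}\to Q^w$ in total variation.*

*Proof.* (a) Let $\omega=w+\eta\tau$. For almost every $t$, the integrand defining $g_R(t)$ is at most $C|z|^{\gamma-d}e^{-\eta|z|}$. By (3.6) it converges locally in measure, hence in $L^1(dz)$, to $\alpha(t)\kappa(t,z)e^{-z\cdot\nabla\omega(t)}$. This gives the convergence of the laws. It also shows that $g_R\to\Lambda(\cdot,\nabla\omega)$ a.e. and that $g_R\le C+\gamma\log(1/\eta)$. Fatou's lemma completes the proof of (a).

(b) Condition (1) implies that $z\cdot\nabla\tau(t)\ge|z|$ a.e. on $O$. On $\{|w|<j\}$ we have $\nabla\omega_j=\nabla w+\nabla\tau/j$, so $\Lambda(t,\nabla\omega_j)\le\Lambda(t,\nabla w)$ there. By the bound in (a), the set $\{|w|\ge j\}$ contributes at most $(C+\gamma\log j)\|w\|_2^2/j^2$ to $\mathcal E(\omega_j)$. Finally, for almost every $t$, the functions $\kappa e^{-z\cdot\nabla\omega_j}$ eventually increase to the integrable function $\kappa e^{-z\cdot\nabla w}$. ∎

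The matching lower bound must hold for functions which are neither monotone nor regular.

**Lemma 3.10.** *Assume Hypothesis 3.1.*

(a) *For $R\ge1$, the functional $J_R$ is defined on $L^2(a)$, and $J_R(w)\ge-C(1+\|w\|_2)$.*

(b) *Suppose that $R_j\to\infty$, that $w_j\to w$ weakly in $L^2(a)$, and that $\sup_jJ_{R_j}(w_j)<\infty$. Then $w\in\mathcal M$ and $\mathcal E(w)\le\liminf J_{R_j}(w_j)$.*

*Proof.* For a function $q(t,z)\ge0$, put $\bar q(t)=\int q\,dz$ and $b_q(t)=\int zq\,dz$. Suppose that $q(t,\cdot)$ is bounded and has a compact support on which $\kappa_R(t,\cdot)$ is bounded away from zero. Jensen's inequality gives

$$\bar q(t)g_R(t)\ge\int q\Big(\log\frac{\bar q(t)\,\alpha(t+z/R)\,\kappa_R}{q}-\Delta_Rw\Big)dz.\tag{3.11}$$

Fix a smooth probability density $\rho$ with compact support in $\Gamma$, such that $|z|\le\frac12$ and $|z|\sup\delta<c_1$ on the support. Define

$$\rho_\varepsilon(t,z)=(\varepsilon\delta(t))^{-d}\rho\Big(\frac z{\varepsilon\delta(t)}\Big),\qquad A_\eta w(t)=\int w(t+\eta\delta(t)z)\rho(z)\,dz.$$

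For $0<\varepsilon\le R$, condition (2) and (3.11) with $q=\rho_\varepsilon$ yield

$$g_R\ge\gamma\log(\varepsilon\delta)-C-R\,(A_{\varepsilon/R}w-w).\tag{3.12}$$

If $0<\eta\le1$ and $z\in\operatorname{supp}\rho$, the map $t\mapsto t+\eta\delta(t)z$ is a bi-Lipschitz bijection of $S$, with Jacobian $1+\eta z\cdot\nabla\delta$. It carries $a$ to a measure whose density with respect to $a$ is $1+O(\eta)$. Hence

$$\Big|\int(A_\eta w-w)\,da\Big|\le C\eta\|w\|_1.\tag{3.13}$$

It also follows that the operators $A_\eta$ are uniformly bounded on $L^2$. By density of the continuous functions, they converge strongly to the identity as $\eta\to0$. Part (a) follows from (3.12), with $\varepsilon=1$, and (3.13).

To prove (b), we first show that $w\in\mathcal M$. Let $Z$ be a measurable set on which $k\ge c>0$. Write $Z_t=\{s:(s,t)\in Z\}$ and $\ell(t)=a(Z_t)$. For $g_R$ formed with $w_j$ and $R=R_j$, Jensen's inequality gives

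$$\ell(t)g_R(t)\ge\ell(t)\log(c\,\ell(t))-R\int_{Z_t}\big(w_j(s)-w_j(t)\big)a(ds).$$

Add $1-\ell$ times (3.12), with $\varepsilon=\eta R$. Integrating, dividing by $R$, and letting $j\to\infty$, we find

$$\iint_Z\big(w(s)-w(t)\big)\,da\,da\ge-\int(1-\ell)(A_\eta w-w)\,da.$$

The right side tends to zero with $\eta$. Since $c$ and $Z$ are arbitrary, $w\in\mathcal M$.

Next suppose that $q$ is bounded, has compact support in $S\times\mathbb R^d$, and is Lipschitz in $t$ uniformly in $z$. Then

$$\iint q\,\Delta_{R_j}w_j\,dz\,da\to\int\alpha\,b_q\cdot Dw.\tag{3.14}$$

To see this, transfer the difference quotient to $\alpha q$. It then converges boundedly a.e. to $-z\cdot\nabla_t(\alpha q)$, and so converges strongly in $L^2(dt)$ after integration in $z$.

Suppose in addition that $\operatorname{supp}q\subset O$ and $\bar q\le1$. Add (3.11) to $1-\bar q$ times (3.12), now with $\varepsilon$ fixed. The last term of (3.12) contributes

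$$-R_j\int(A_{\varepsilon/R_j}w_j-w_j)\,da+\iint\bar q\rho_\varepsilon\,\Delta_{R_j}w_j\,dz\,da.$$

The first term here is at least $-C\varepsilon$, by (3.13). The second has a nonnegative limit by (3.14), because $z\cdot Dw\ge0$ for $z\in\Gamma$. Using condition (3), we conclude that

$$\begin{aligned}\liminf J_{R_j}(w_j)\ge{}&\iint q\log\frac{\bar q\,\alpha\kappa}{q}\,dz\,da-\int\alpha\,b_q\cdot Dw\\&-\int(1-\bar q)\big(\gamma|\log(\varepsilon\delta)|+C\big)\,da-C\varepsilon,\end{aligned}\tag{3.15}$$

where $C$ is independent of $q$ and $\varepsilon$.

The Lipschitz assumption can be dropped if $q$ vanishes for $t$ outside a compact set $K$ with $|D^sw|(K)=0$. Indeed, apply (3.15) to the mollifications of $q$ in $t$. These converge boundedly a.e., as do the corresponding functions $\bar q$ and $b_q$. The latter converge to zero everywhere outside $K$, so the contribution of $D^sw$ disappears in the limit.

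Let compact sets $O_i$ increase to $O$, and put

$$\Lambda_i(t)=\log\Big(\alpha(t)\int\mathbf 1_{O_i}(t,z)\,\kappa(t,z)\,e^{-z\cdot\nabla w(t)}\,dz\Big).$$

Then $\Lambda_i$ increases a.e. to $\Lambda(\cdot,\nabla w)>-\infty$. We can choose a compact $K\subset S$, with $a(S\setminus K)$ arbitrarily small, such that $|D^sw|(K)=0$, $\nabla w$ is bounded on $K$, and $\Lambda_i$ is bounded below on $K$ for all large $i$. Take

$$q=\mathbf 1_K(t)\,\mathbf 1_{O_i}(t,z)\,\alpha\kappa\,e^{-z\cdot\nabla w-\Lambda_i}.$$

Then $\bar q=\mathbf 1_K$, and the first two terms on the right of (3.15) add up to $\int_K\Lambda_i\,da$. Let $i\to\infty$, then $a(S\setminus K)\to0$, and finally $\varepsilon\to0$. ∎

Set $G(w)=\mathcal E(w)+\frac12\|w\|_2^2$ and $G_R(w)=J_R(w)+\frac12\|w\|_2^2$.

**Theorem 3.16.** *Assume Hypothesis 3.1. Then $G$ has a unique minimizer $W$ in $\mathcal M$, and $\inf_{L^2}G_R\to G(W)<\infty$ as $R\to\infty$. The distribution of $W$ under $a$ is normal with mean zero and variance $\gamma$.*

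*Proof.* Lemma 3.9 gives $\limsup_R\inf G_R\le\inf_{\mathcal M}G<\infty$. Choose $R_j\to\infty$ and $w_j$ with $G_{R_j}(w_j)\to\liminf_R\inf G_R$. By Lemma 3.10, a subsequence converges weakly to some $W\in\mathcal M$ with $G(W)\le\liminf_R\inf G_R$. Thus $W$ is a minimizer and the infima converge. Uniqueness follows from strict convexity.

Let $\psi$ be a bounded $C^1$ function with bounded derivative. For small $|\varepsilon|$, the function $W+\varepsilon\psi(W)$ is an increasing function of $W$, and so belongs to $\mathcal M$. Its gradient is $(1+\varepsilon\psi'(W))\nabla W$ a.e. By (3.7),

$$\mathcal E\big(W+\varepsilon\psi(W)\big)=\mathcal E(W)-\gamma\int\log\big(1+\varepsilon\psi'(W)\big)\,da.$$

Differentiating $G$ at $\varepsilon=0$, we obtain

$$\int W\psi(W)\,da=\gamma\int\psi'(W)\,da.$$

Taking sines and cosines for $\psi$, we see that the characteristic function $\chi$ of $W$ satisfies $\chi'(\xi)=-\gamma\xi\chi(\xi)$. Hence $\chi(\xi)=e^{-\gamma\xi^2/2}$. ∎

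## 4. Limiting Behaviour of the Iteration

We can now prove the main result.

**Theorem 4.1.** *Assume Hypothesis 3.1, let $\log x_0$ be bounded, and let $W$ be the normally distributed function of Theorem 3.16. Then the following hold as $n\to\infty$.*

(1) *$(2n)^{-1/2}\log x_n\to W$ in $L^2(a)$.*

(2) *$(2n)^{1/2}(r_n-1)\to W$ in $L^1(a)$. In particular, $\|r_n-1\|_1\sim\sqrt{\gamma/(\pi n)}$.*

(3) *Both $H_n$ and $\int r_n\log r_n\,da$ are asymptotic to $\gamma/(4n)$.*

(4) *The law of $(t,\sqrt{2n}\,(s-t))$ under $P_n$ converges to $Q^W$ in total variation.*

*Proof.* By Lemma 3.3, the results of Section 2 apply. Put $R_n=\sqrt{2n}$, $w_n=u_n/R_n$, and $\omega_j=T_jW+\tau/j$. Below, $\omega$ always denotes a fixed positive multiple of some $\omega_j$. Section 3 gives

$$G_{R_n}(w_n)\ge G(W)-o(1),\qquad J_{R_n}(\omega)\le\mathcal E(\omega)+o(1).\tag{4.2}$$

*Step 1. Convergence of $w_n$.* Let $\beta=G(\omega)-G(W)\ge0$, $X_n=u_n-R_n\omega$, and $e_n=\|w_n-\omega\|_2^2$, so that $\|X_n\|_2^2=2ne_n$. We have

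$$X_{n+1}-X_n=\log r_n-(R_{n+1}-R_n)\omega.$$

By Proposition 2.12, this tends to zero in $L^2$, and $\langle X_n,\phi_n\rangle\to0$. Also $R_{n+1}-R_n=R_n^{-1}+O(n^{-3/2})$, and $\|X_n\|_2=O(n)$ by (2.5). Using (2.8) with $u=R_n\omega$, we find

$$\begin{aligned}\|X_{n+1}\|_2^2-\|X_n\|_2^2&=2\langle X_n,r_n-1\rangle-2\langle w_n-\omega,\omega\rangle+o(1)\\&\le2\big(J_{R_n}(\omega)-J_{R_n}(w_n)\big)-2\langle w_n-\omega,\omega\rangle+o(1)\\&=2\big(G_{R_n}(\omega)-G_{R_n}(w_n)\big)+e_n+o(1).\end{aligned}$$

Therefore

$$(2n+2)e_{n+1}\le(2n+1)e_n+2\beta-2\big(G_{R_n}(w_n)-G(W)\big)+o(1).\tag{4.3}$$

If $\beta'>\beta$, then (4.2) and (4.3) give

$$e_{n+1}-2\beta'\le\frac{2n+1}{2n+2}\,(e_n-2\beta')$$

for all large $n$. The product of these factors tends to zero, so $\limsup e_n\le2\beta$. For $\omega=\omega_j$, Lemma 3.9(b) shows that $\beta\to0$ and $\omega\to W$ as $j\to\infty$. This proves (1).

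*Step 2. The decay of $J$.* Fix $0<\lambda<1$ and sum (4.3) over the indices $i$ with $\lambda n\le i<n$. Since $\limsup e_i\le2\beta$,

$$\sum_{\lambda n\le i<n}\big(G_{R_i}(w_i)-G(W)\big)\le4\beta n+o(n).$$

The left side does not involve $\omega$, and $\beta$ can be made arbitrarily small. In this range $J(u_i)\ge J(u_n)$ and $R_i\ge\sqrt\lambda R_n$, while $\|w_i\|_2\to\|W\|_2$. It follows that

$$\limsup\big(J(u_n)+\gamma\log R_n\big)\le\mathcal E(W)+\tfrac\gamma2\log(1/\lambda).$$

Letting $\lambda\to1$, and using (4.2) for the opposite inequality, we obtain

$$J(u_n)=-\tfrac\gamma2\log(2n)+\mathcal E(W)+o(1).\tag{4.4}$$

By (2.7) and (4.4), the sums of $H_i+H_i'$ over $\lambda n\le i<n$ and over $n\le i<n/\lambda$ both tend to $\frac\gamma2\log(1/\lambda)$. The summands are nonincreasing. Comparing them with $H_n+H_n'$ and letting $\lambda\to1$ gives

$$4n(H_n+H_n')\to2\gamma.\tag{4.5}$$

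*Step 3. The marginals.* Define $\sigma_n=\operatorname{sgn}(r_n-1)\sqrt{2\phi_n}$ and $\zeta_n=R_n\sigma_n$. Elementary calculus shows that $\log r_n\le\sigma_n\le r_n-1$, so $|r_n-1-\sigma_n|\le\phi_n$. Furthermore, $\|\zeta_n\|_2^2=4nH_n$ is bounded by (4.5). Proposition 2.12 and (1) now give

$$\langle X_n,r_n-1\rangle=\langle W-\omega,\zeta_n\rangle+o(1).$$

Combining this with (2.8), (4.2), and (4.4), we get

$$\mathrm{KL}(P_n\,|\,P^{R_n\omega})+\langle W-\omega,\zeta_n\rangle\le\mathcal E(\omega)-\mathcal E(W)+o(1).\tag{4.6}$$

Take $\omega=\lambda\omega_j$ with any $\lambda>0$, and let $j\to\infty$. By (3.7),

$$\limsup_n\,(1-\lambda)\langle W,\zeta_n\rangle\le-\gamma\log\lambda.$$

Letting $\lambda\to1$ from both sides shows that $\langle W,\zeta_n\rangle\to\gamma=\|W\|_2^2$. The Cauchy–Schwarz inequality then gives $\liminf4nH_n\ge\gamma$.

We need the same bound for $H_n'$. Apply the inequality $r\log r-r+1\ge r\xi-e^\xi+1$ with $r=r_n$ and $\xi=\omega/R_n$. By (2.4),

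$$2nH_{n-1}'\ge R_n\langle r_n-1,\omega\rangle-\tfrac12\|\omega\|_2^2+o(1)=\langle\zeta_n,\omega\rangle-\tfrac12\|\omega\|_2^2+o(1).$$

Taking $\omega=\omega_j$ and letting $j\to\infty$, we find $\liminf4nH_n'\ge\gamma$. In view of (4.5), both $4nH_n$ and $4nH_n'$ tend to $\gamma$. Together with (2.4), this proves (3).

It follows that $\|\zeta_n-W\|_2^2\to\gamma-2\gamma+\gamma=0$. Since $\|R_n(r_n-1)-\zeta_n\|_1\le R_nH_n\to0$ and $\|W\|_1=\sqrt{2\gamma/\pi}$, we obtain (2).

*Step 4. The scaled kernels.* By (4.6), $\limsup_n\mathrm{KL}(P_n\,|\,P^{R_n\omega_j})$ tends to zero as $j\to\infty$. Assertion (4) follows from Pinsker's inequality and the two parts of Lemma 3.9. ∎

In one dimension the limit is explicit.

**Corollary 4.7.** *Let $h\ge0$ be continuous on $[0,1]^2$ and positive on the diagonal, and let $\gamma\ge1$. Put $k(s,t)=h(s,t)(s-t)^{\gamma-1}$ for $s>t$ and $k(s,t)=0$ otherwise. Let $\log x_0$ be bounded. If $\alpha$ is a positive Lipschitz probability density on $[0,1]$, the conclusions of Theorem 4.1 hold with*

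$$W(s)=\sqrt\gamma\;\Phi^{-1}\Big(\int_0^s\alpha\Big).$$

*Under $Q^W$, the conditional law of $z$ is the gamma distribution with shape $\gamma$ and rate $W'(t)$. If $\gamma=1$, conclusions* (1)–(3) *hold for every probability density $\alpha$ which is positive a.e.*

*Proof.* Every element of $\mathcal M$ is nondecreasing, and a nondecreasing function is determined a.e. by its distribution under $a$. The conditional law is read off from the definition of $Q^W$. For the last assertion, use the homeomorphism $s\mapsto\int_0^s\alpha$ of $[0,1]$. It carries $a$ to Lebesgue measure and, when $\gamma=1$, preserves the form of $k$. ∎

*Remark 4.8.* Let $S=(0,1)^d$, let $\alpha=1$, and let $k$ be the indicator function of the coordinatewise order. The iteration started at $x_0=1$ factors over the coordinates, so $W(s)=\sum_i\Phi^{-1}(s_i)$. This explains the variance $d$ in the product case. Theorem 3.16 gives the same distribution for a circular cone and a ball, where there is no such product structure.

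*Remark 4.9.* Nussbaum [14, Remark 5.11] also considers the solution for the positive kernel $k+\varepsilon$ as $\varepsilon\to0$. This approximation selects a different profile. Let $k=\mathbf 1_{\{s>t\}}$ on the unit square, $\alpha=1$, and $\lambda=\log(1+1/\varepsilon)$. Then $(k+\varepsilon)e^{-\lambda(s-t)}$ is a function of $s-t$ modulo one, so the solution is $x(s)=e^{\lambda s}$. Its logarithm is uniformly distributed. The normal law is therefore a property of the iteration, and is not shared by every approximate scaling.

## 5. Large Triangular Matrices

Let $h$ be positive and continuous on $[0,1]^2$. Let $A^N$ be the $N\times N$ matrix with entries $a_{ij}=h(i/N,j/N)$ for $i\ge j$ and $a_{ij}=0$ for $i<j$. As in [14, Remark 5.14], we identify it with the step kernel $k^N(s,t)=a_{\lceil Ns\rceil,\lceil Nt\rceil}$. With $\alpha=1$ and $x_0=1$, the scheme (1.1) is the Sinkhorn–Knopp iteration for $A^N$. Denote its iterates by $x_n^N$. The values of the step function $r_n^N$ are the row sums of the scaled matrix.

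The general results of [1, 7] bound the mean error $\|r_n^N-1\|_1$ by $O\big(\sqrt{(\log N)/n}\,\big)$. Lower bounds for specially constructed matrices are given by He [10]. For the present family we obtain exact asymptotics.

**Theorem 5.1.** *Let $A^N$ be as above.*

(a) *If $n\to\infty$ and $n/N^2\to0$, then*

$$\frac{\log x_n^N}{\sqrt{2n}}\to\Phi^{-1}\ \text{ in }L^2(0,1),\qquad\sqrt{2n}\,(r_n^N-1)\to\Phi^{-1}\ \text{ in }L^1(0,1).$$

*In particular, the mean absolute error of the row sums is asymptotic to $(\pi n)^{-1/2}$.*

(b) *If $n/N^2\to\infty$, then $n^{-1/2}\|\log x_n^N\|_2\to0$.*

*Proof.* Since $k^N(s,t)+k^N(t,s)\ge\min h$, Hypothesis 2.1 holds with $M=2$ and with constants independent of $N$. All the estimates of Section 2 are therefore uniform in $N$.

(a) Let $k=h\mathbf 1_{\{s>t\}}$ and $\tau(s)=s$, so that $W=\Phi^{-1}$. There are numbers $\varepsilon_N\to0$ such that

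$$e^{-\varepsilon_N}k\le k^N\le e^{\varepsilon_N}k+C\,\mathbf 1_{\{|s-t|\le1/N\}}.$$

Mark the quantities formed with $k^N$ by a superscript. The left inequality gives $J_R^N\ge J_R-\varepsilon_N$. The multiples $\omega$ of $T_jW+\tau/j$ are Lipschitz, and for them the right inequality gives

$$e^{g_R^N}\le e^{\varepsilon_N}e^{g_R}+C\,(R/N)\,e^{\operatorname{Lip}(\omega)R/N}.$$

As in Lemma 3.9(a), it follows that $\limsup J_R^N(\omega)\le\mathcal E(\omega)$ when $R\to\infty$ and $R/N\to0$.

Thus (4.2) holds for $k^N$, if $o(1)$ is understood as a quantity which is arbitrarily small throughout a range $n_0\le n\le\varepsilon_0N^2$ with $n_0$ large and $\varepsilon_0$ small. Steps 1–3 of the proof of Theorem 4.1 use only (4.2), Section 2, and properties of the limiting functional. The recursion in Step 1 starts at an index $n_0$ independent of $N$, and $e_{n_0}$ is bounded uniformly in $N$ by (2.5). Steps 2 and 3 involve only indices within a fixed factor of $n$. These steps therefore apply with the new meaning of $o(1)$, and they prove (a).

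(b) We omit the superscript $N$. Keeping only the diagonal entries of the matrix, we see that

$$J(u_j)\ge J_*:=\frac1N\sum_{i=1}^N\log\frac{a_{ii}}N\quad\text{for all }j.$$

Fix $p\ge1$ and let $u(s)=p\lceil Ns\rceil$. Summing a geometric series gives $J(u)\le J_*+Ce^{-p}$. By (2.8) and Proposition 2.12,

$$\|u_{j+1}-u\|_2^2-\|u_j-u\|_2^2\le Ce^{-p}+2pNH_j+\eta_j,$$

where $\eta_j\to0$ and $\eta_j$ is independent of $N$. Summation yields

$$\|u_n-u\|_2^2\le p^2N^2+Cne^{-p}+CpN\log n+o(n).$$

Since $\|u\|_2\le pN$ and $N=o(\sqrt n)$, we conclude that $\limsup\|u_n\|_2^2/n\le Ce^{-p}$. Now let $p\to\infty$. ∎

*Remark 5.2.* We have not determined the profile when $n/N^2$ has a finite positive limit. Our results also do not cover kernels which vanish at the diagonal faster than every power, since Hypothesis 2.1 fails for them.
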